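# Cut inequalities for the Multilayer Capacitated Survivable IP Network Design Problem: facet characterizations and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an IP-over-optical network, one failure may remove several IP links, and the remaining capacity must carry all the traffic. For the node-arc model with multiple facilities per link, Borne, Gourdin, Klopfenstein and Mahjoub gave necessary conditions for the rounded capacity cut inequality to define a facet. They proved them sufficient when no failure disconnects either shore of the cut. We study the general case, in which only the whole network is assumed to stay connected. We give stronger necessary conditions, based on packings of subcuts, and show that they are sufficient for every cut under single-link failures. When the failures are all sets of κ links, we find a sharp threshold. If both shores are κ-edge-connected, the conditions are sufficient and can be tested in polynomial time. If the shores are only (κ−1)-edge-connected, recognizing the facets is NP-complete for every fixed κ ≥ 2. For arbitrary failure sets we give a sufficient criterion, which is also necessary when, after each failure, some commodity can be routed without using the cut.

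**Keywords:** survivability, capacities, cut inequality, facet, normal hypergraph, complexity.

## 1 Introduction

The links of an IP network are carried by paths in an optical network, so a broken fibre takes down a whole group of IP links. An operator must therefore install enough facilities on the IP links to route the demands after any such group has failed. In [4], Borne, Gourdin, Klopfenstein and Mahjoub call this the Multilayer Capacitated Survivable IP Network Design problem (see also [5]; theorem numbers below refer to [4]). Their algorithms rely on rounded cut inequalities, which require the surviving capacity of a cut to be at least the rounded demand across it.

Cut inequalities have been widely studied for networks without failures; see the survey [2]. In [9], Magnanti, Mirchandani and Vachani give facet conditions for the two-facility loading problem. In [11], Raack, Koster, Orlowski and Wessäly show that facets of cutset polyhedra yield facets of the network design polyhedron when both shores are connected. For survivable networks, Bienstock and Muratore [3] derive facets of polyhedra that arise as subsystems. Agarwal [1] considers single-edge failures and one facility type, and gives a sufficient condition for lifting facets from a shrunk graph.

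The closest results are Theorems 4.8 and 4.9 of [4]. The first gives five necessary conditions for the rounded cut inequality to define a facet. The second proves sufficiency when both shores remain connected after every failure. Even for single-link failures, this leaves out every cut having a bridge in one of its shores. To our knowledge, the gap between the two theorems has not been closed.

When a failure splits a shore, a proper subset of the cut may become a cut itself. We show that no family of disjoint such *subcuts* may have too large a demand (Theorem 3.2). These packing conditions imply the five conditions of [4]. They are sufficient, and testable in polynomial time, when the subcuts have a tree structure in each scenario and satisfy a min-max property (Theorem 3.9). This result contains Theorem 4.9 of [4], and it settles every cut under single-link failures (Corollary 3.11). When the failures are all sets of κ links, the situation is as follows.

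| Edge connectivity of both shores | Is the cut inequality a facet? |
|---|---|
| at least κ+1 | characterized in [4] |
| at least κ | characterized by the packing conditions, polynomial (Theorem 3.10) |
| at least κ−1, for fixed κ ≥ 2 | NP-complete (Theorem 4.1) |

For arbitrary failure sets we give a sufficient criterion (Theorem 3.4). It is exact if in every scenario some commodity can avoid the cut (Corollary 3.5). We also show that linear programming decides the question unless a certain margin falls in an interval whose length does not depend on the demands (Theorem 3.6). A hardness result of the same kind as Theorem 4.1, for the cut inequalities of lifted multicut polytopes, is due to Naumann, Irmai, Zhao and Andres [10].

Section 2 presents the model. Section 3 contains the necessary conditions, the sufficient conditions and the characterizations. Section 4 deals with complexity, and Section 5 lists some open questions.

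## 2 The problem

### 2.1 Definitions and notation

Let $G=(V,E)$ be a simple graph and $\mathcal F=\{F_1,\dots,F_t\}$ a family of edge sets, called *failures*. In *scenario* $j$ the available graph is $G_j=(V,E\setminus F_j)$. **We assume throughout that every $G_j$ is connected.** Replacing each edge of $G_j$ by two opposite arcs gives the arc set $A_j$.

For $U\subseteq V$, let $\overline U=V\setminus U$. We write $\delta(U)$ and $\delta_j(U)$ for the cuts defined by $U$ in $G$ and $G_j$, and $G(U)$ and $G_j(U)$ for the induced subgraphs. A graph with one node is κ-edge-connected for every κ. The unit vector of an edge $e$ is $\chi_e$, and $y(T)=\sum_{e\in T}y_e$.

There are $L\ge2$ facility types, with integer sizes $1=\mu^1<\dots<\mu^L=C$. Each commodity $k$ of a nonempty set $K$ has an origin $o_k$, a destination $d_k\ne o_k$ and a rational amount $\omega_k>0$. The model of [4] is the case $L=2$, $C=4$, with 2.5 Gbit/s as the unit. Put

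$$\omega(U)=\max\Big\{\sum_{k:\,o_k\in U,\ d_k\notin U}\omega_k,\ \sum_{k:\,o_k\notin U,\ d_k\in U}\omega_k\Big\},\qquad D_U=\lceil\omega(U)\rceil .$$

Both $\omega(U)$ and $D_U$ are subadditive on disjoint node sets.

### 2.2 Node-arc formulation

Let $x_e^l\in\mathbb Z_+$ be the number of facilities of type $l$ on $e$, and let $y_e(x)=\sum_l\mu^lx_e^l$. Let $f_a^{k,j}\ge0$ be the flow of commodity $k$ on $a\in A_j$ in scenario $j$. A *solution* is such a pair $(x,f)$ satisfying

$$\sum_{a\in A_j\text{ entering }v}f_a^{k,j}-\sum_{a\in A_j\text{ leaving }v}f_a^{k,j}=b_k^v\qquad\text{for all }v,k,j,\tag{1}$$

$$\sum_{k\in K}f_a^{k,j}\le y_e(x)\qquad\text{for all }j,\ e\in E\setminus F_j\text{ and both arcs }a\text{ of }e.\tag{2}$$

Here $b_k^v$ is $-\omega_k$ at $o_k$, $\omega_k$ at $d_k$ and zero elsewhere. Let $P$ be the convex hull of the solutions.

From now on we fix a scenario $i$ and a set $\emptyset\ne W\subsetneq V$, and we write

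$$S=\delta_i(W),\qquad D=D_W .$$

The graphs $G(W)$ and $G(\overline W)$ are the *shores*. We study the valid inequality

$$\sum_{e\in S}\sum_{l=1}^L\mu^lx_e^l\ \ge\ D,\tag{3}$$

which is inequality (33) of [4]. A solution is *tight* if it satisfies (3) with equality.

The affine hull of $P$ is given by (1). Indeed, (1) has a strictly positive solution, and any nonnegative solution of (1) is feasible together with every sufficiently large integer $x$. Call an equation $\alpha x+\lambda f=\beta$ *standard* if it is a linear combination of (1) and of (3) written as an equation. Then (3) defines a facet if and only if every equation satisfied by all tight solutions is standard.

By a *cycle* of $A_j$ we mean a directed cycle, possibly of length two. In a standard equation, $\alpha$ is a multiple of the coefficient vector of (3), and each $\lambda^{k,j}$ sums to zero on every cycle of $A_j$. Given a spanning tree of $G_j$, the space of circulations on $A_j$ is spanned by the cycles of length two together with one orientation of each fundamental cycle.

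## 3 Cut inequalities and facets

Capacity outside $S$ does not appear in (3), so it may be taken as large as needed. For $y\in\mathbb R_+^S$, a *routing of $y$ in scenario $j$* is a family of nonnegative flows on $A_j$ that satisfies (1) and puts load at most $y_e$ on each arc of each $e\in S\setminus F_j$. Let $Q$ be the set of all $y\in\mathbb R_+^S$ having a routing in every scenario. It is the projection of a polyhedron of polynomial size. Put

$$Y=\{y\in Q\cap\mathbb Z^S: y(S)=D\},\qquad \sigma=\min\{y(S):y\in Q\}.$$

Thus $Y$ is the set of capacity vectors on $S$ of the tight solutions.

A cycle of $A_j$ is *open* if some $y\in Y$ has a routing in scenario $j$ that leaves positive spare capacity on every arc of the cycle lying on $S$. A commodity is *local* in scenario $j$ if its two ends lie in one component of $G_j\setminus S$. We shall use three properties.

- **(A1)** The affine hull of $Y$ is the hyperplane $y(S)=D$.
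- **(A2)** For each $e\in S$, some $y\in Y$ has $y_e\ge C$.
- **(A3)** For each $j$, the open cycles span the circulation space of $A_j$.

### 3.1 Necessary conditions

**Lemma 3.1** *If (3) defines a facet, then (A1) and (A2) hold and $\sigma<D$. Moreover, the property in (A3) holds for every scenario having a local commodity.*

**Proof.** An equation satisfied by $Y$ gives an equation in $x$ satisfied by all tight solutions. The latter must be standard, which proves (A1). If (A2) fails for $e$, then all tight solutions satisfy $x_e^L=0$. This equation is not standard, since $L\ge2$.

If $\sigma\ge D$, then (3) is valid for the linear relaxation and defines a proper face of it. Hence some nonnegativity or capacity constraint holds with equality for all tight solutions. An equation $x_e^l=0$ is not standard. Neither are the others, because their flow coefficients have a nonzero sum on a cycle of length two. So $\sigma<D$.

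Now let $k$ be local in scenario $j$, and let $\Pi$ be a directed path of $A_j$ from $d_k$ to $o_k$ avoiding $S$. In any tight solution, adding $\omega_k$ units along $\Pi$ to $f^{k,j}$ gives a nonnegative circulation, hence a positive combination of cycles. These cycles are open, because rerouting all of commodity $k$ along the reverse of $\Pi$ frees capacity on each of their arcs on $S$.

Suppose that the open cycles do not span the circulation space. Choose $\lambda\in\mathbb R^{A_j}$ vanishing on the open cycles but not on all cycles. Then all tight solutions satisfy $\lambda f^{k,j}=-\omega_k\lambda(\Pi)$, which is not standard. □

The formulation in [4] also has flow variables on failed arcs, subject only to nonnegativity and capacity constraints. They do not affect whether (3) is a facet. A nonstandard equation remains one when they are added. Conversely, if (3) defines a facet of $P$, then (A2) allows each of them to be raised separately from zero in some tight solution.

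A *subcut* is a set $T=\delta_j(U)\subseteq S$, where $j$ is any scenario and $\emptyset\neq U\subsetneq V$. Subcuts are nonempty, since $G_j$ is connected. A subcut may have several representations, so we put

$$\hat\omega(T)=\max\{\omega(U): T=\delta_j(U)\text{ for some }j\},\qquad D(T)=\lceil\hat\omega(T)\rceil .$$

A subcut is *proper* if it differs from $S$. A *packing* is a possibly empty family of pairwise disjoint proper subcuts. Its *weight* is the sum of $D(T)$ over its members. It is *complete* if its union is $S$, and *incomplete* otherwise.

**Theorem 3.2** *Inequality (3) defines a facet of $P$ only if*

- **(N1)** $\hat\omega(S)<D$,
- **(N2)** *every complete packing has weight at most $D-1$,*
- **(N3)** *every incomplete packing has weight at most $D-C$.*

**Proof.** Every $y\in Q$ satisfies $y(T)\ge\hat\omega(T)$ for every subcut $T$. Hence $\hat\omega(S)\le\sigma<D$ by Lemma 3.1. Also, every $y\in Y$ satisfies $y(T)\ge D(T)$.

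If a complete packing has weight at least $D$, then each of its members $T$ satisfies $y(T)=D(T)$ for all $y\in Y$. As $\emptyset\ne T\ne S$, this contradicts (A1).

If a packing misses $e\in S$, use (A2) to choose $y\in Y$ with $y_e\ge C$. The weight of the packing is at most $y(S\setminus\{e\})\le D-C$. □

**Lemma 3.3** *Conditions (N2) and (N3) imply the following property.*

**(★)** *If $\delta_j(W)\subseteq S$, then $\delta_j(W)=S$ and both $G_j(W)$ and $G_j(\overline W)$ are connected.*

**Proof.** Let $U_1,\dots,U_p$ be the components of $G_j(W)$. The subcuts $\delta_j(U_h)$ partition $\delta_j(W)$, and $\sum_hD_{U_h}\ge D$. No packing has weight $D$ or more, so one of these subcuts equals $S$. Hence $p=1$ and $\delta_j(W)=S$. The same argument applies to $\overline W$. □

Conditions 1, 2 and 3 of [4, Theorem 4.8] are special cases of (★). Condition 4, which reads $\omega(W)<D$, follows from (N1). Condition 5, which reads $D\ge4$, is (N3) for the empty packing.

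### 3.2 Sufficient conditions

The next proof uses the method of perturbing flows along cycles, as in [9] and [4].

**Theorem 3.4** *Inequality (3) defines a facet of $P$ if (A1), (A2) and (A3) hold.*

**Proof.** Any $y\in Y$, with any choice of routings, extends to a tight solution: install $y_e$ unit facilities on each $e\in S$, and a large capacity elsewhere.

Let $\alpha x+\lambda f=\beta$ hold for all tight solutions. Adding a facility on an edge $e\notin S$ shows that $\alpha_e^l=0$ for all $l$. Sending a small additional amount of commodity $k$ around an open cycle of $A_j$ shows that $\lambda^{k,j}$ vanishes on that cycle. By (A3), $\lambda^{k,j}$ vanishes on all circulations. After subtracting a combination of (1), we may therefore assume $\lambda=0$.

Let $e\in S$ and take $y\in Y$ with $y_e\ge C$. Exchanging $\mu^l$ unit facilities on $e$ for one facility of type $l$ gives $\alpha_e^l=\mu^l\alpha_e^1$. Hence $\sum_{e\in S}\alpha_e^1y_e=\beta$ for all $y\in Y$. By (A1), this is a multiple of $y(S)=D$, so the equation is standard. □

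**Corollary 3.5** *Suppose that every scenario has a local commodity, or that $|V|\ge3$ and every two adjacent nodes are the ends of a commodity. Then (3) defines a facet if and only if (A1), (A2) and (A3) hold.*

**Proof.** The first case follows from Lemma 3.1 and Theorem 3.4. In the second case, suppose that (3) defines a facet. Then every $G_j$ has an edge outside $S$, since otherwise (★) would give $|V|=2$. So every scenario has a local commodity. □

These properties can often be checked by linear programming. Define the *margin*

$$\rho=\max\{r\ge0:\ \text{some }z\in\mathbb R_+^S\text{ has }z(S)=D-r\text{ and }z+r\chi_e\in Q\text{ for all }e\in S\},$$

with $\rho=0$ if no such $r$ exists. Both $\sigma$ and $\rho$ are computed by linear programs of polynomial size.

**Theorem 3.6** *If (3) defines a facet, then $\sigma<D$ and $\rho>0$. If $\sigma<D$ and $\rho\ge2|S|+C$, then (3) defines a facet.*

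**Proof.** Suppose that (3) defines a facet. By Lemma 3.1, $\sigma<D$, and $\operatorname{conv}Y$ contains a neighbourhood, within the hyperplane $y(S)=D$, of a strictly positive point $y$. For small $r>0$, the vector $z=y-(r/|S|)\mathbf 1$ shows that $\rho>0$.

For the second statement, let $z$ attain $\rho$ and let $z'$ be obtained by rounding $z$ up. Then $r=D-z'(S)\ge|S|+C$. By convexity, $Q$ contains the simplex $\Delta=\{y\ge z':y(S)=D\}$. Its vertices $z'+r\chi_e$ give (A1) and (A2).

Since $r\ge|S|$, there is an integer point $y\in\Delta$ with $y\ge z'+\mathbf 1$. Take $y^0\in Q$ with $y^0(S)<D$, and choose $\eta>0$ so that $y^1=y^0+\eta\mathbf 1$ has $y^1(S)=D$. For small $\theta>0$, the point $y^2=(y-\theta y^1)/(1-\theta)$ lies in $\Delta$. Hence

$$y-\theta\eta\mathbf 1=\theta y^0+(1-\theta)y^2\in Q .$$

So in every scenario, $y$ has a routing with spare capacity on all arcs on $S$. All cycles are therefore open, and Theorem 3.4 applies. □

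### 3.3 Characterization by packings

Let $H_j$ be the simple graph whose nodes are the components of $G_j\setminus S$, two of them being adjacent when an edge of $S\setminus F_j$ joins them. This graph is connected. An edge of $S\setminus F_j$ with both ends in one component is *internal* in scenario $j$.

If $H_j$ is a tree, the edges of $G_j$ between two adjacent components form a subcut $\delta_j(U)$, where $U$ is one side of the corresponding tree edge. We call it a *bundle* of scenario $j$.

**Lemma 3.7** *Suppose that every $H_j$ is a tree.*

1. *Every subcut $\delta_j(U)$ is a disjoint union of bundles $\delta_j(U_1),\dots,\delta_j(U_p)$, and $\omega(U)\le\sum_h\omega(U_h)$.*
2. *Let $y\in\mathbb R_+^S$ satisfy $y(\delta_j(U))\ge\omega(U)$ for all bundles. Then $y\in Q$. In each scenario there is a routing that uses no internal edge, and that leaves spare capacity on both arcs of $e$ whenever $y_e>0$ and $e$ lies in a bundle whose inequality is strict.*

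**Proof.** 1. The set $U$ is a union of nodes of $H_j$, so $\delta_j(U)$ is a union of bundles. The tree path of a commodity leaving $U$ crosses at least one of these bundles in the direction out of $U$. The commodities whose tree paths cross $\delta_j(U_h)$ in a given direction have total amount at most $\omega(U_h)$. The same holds for the commodities entering $U$.

2. Route each commodity along its path in $H_j$, and split it over each bundle in proportion to $y$. The flow can be completed inside the nodes of $H_j$, since each is connected by edges with no capacity restriction. Each arc of an edge $e$ in a bundle $\delta_j(U)$ of positive capacity receives load at most $y_e\,\omega(U)/y(\delta_j(U))$. No commodity crosses a bundle of zero capacity. □

A *cover* is a vector $z\in\mathbb Z_+^S$ with $z(T)\ge D(T)$ for every proper subcut $T$.

**Lemma 3.8** *Suppose that every $H_j$ is a tree, that (N1) holds, and that*

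1. *some cover $z$ has $z(S)\le D-1$,*
2. *for every $s\in\mathbb Z_+^S$ with $s(S)\le C$, some cover $y\ge s$ has $y(S)\le D$.*

*Then (3) defines a facet.*

**Proof.** Increasing a cover gives a cover, so we may assume $z(S)=D-1$ in 1 and $y(S)=D$ in 2. By (N1) and Lemma 3.7, every cover of total $D$ belongs to $Y$. The points $z+\chi_e$, $e\in S$, give (A1). Taking $s=C\chi_e$ gives (A2).

To prove (A3), fix $j$. We claim that every bundle $T$ of scenario $j$ contains an edge $e_T$ such that, for each $e\in T$, some $y\in Y$ satisfies

$$y_e>0,\qquad y_{e_T}>0,\qquad y(T)>\hat\omega(T).$$

If $T=S$ or $D(T)=0$, choose $e_T$ arbitrarily and apply 2 with $s=\chi_e+\chi_{e_T}$, which is allowed because $C\ge2$. The last inequality then follows from (N1) or from $y(T)>0$, respectively. Otherwise $z(T)\ge D(T)\ge1$. Choose $e_T\in T$ with $z_{e_T}>0$ and take $y=z+\chi_e$. This proves the claim.

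By Lemma 3.7, every cycle whose edges in $S$ all belong to such a pair $\{e,e_T\}$ is open. A cycle whose only edge in $S$ is an internal edge $e$ is open, as $z+\chi_e$ shows. Cycles avoiding $S$ are open too.

Form a spanning tree of $G_j$ from spanning trees of the components of $G_j\setminus S$ and the edges $e_T$. Every fundamental cycle, and every cycle of length two, is of one of these three kinds. Hence (A3) holds, and Theorem 3.4 applies. □

Let $\mathcal H$ be a family of nonempty subsets of a finite set, and let $b\in\mathbb Z_+^{\mathcal H}$. Let $\nu(b)$ be the largest $b$-weight of a subfamily of pairwise disjoint sets. Let $\tau(b)$ be the least total of a nonnegative integer vector $z$ with $z(T)\ge b(T)$ for all $T\in\mathcal H$. We call $\mathcal H$ *normal* if $\tau(b)=\nu(b)$ for all $b$. These are the normal hypergraphs of Lovász [8], but we use only the definition just given.

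The union of two laminar families has a totally unimodular incidence matrix (a result of Edmonds, see [12, Chapter 41]). It is therefore normal, by linear programming duality.

A proper subcut $T$ is *reducible* if it can be partitioned into two or more subcuts of total weight at least $D(T)$, and *irreducible* otherwise. By induction on $|T|$, every proper subcut $T$ can be partitioned into irreducible subcuts of total weight at least $D(T)$. So the cover inequalities need only be checked on irreducible subcuts.

**Theorem 3.9** *Suppose that every $H_j$ is a tree and that the irreducible subcuts form a normal family. Then (3) defines a facet of $P$ if and only if (N1), (N2) and (N3) hold. For such instances, these conditions can be tested in polynomial time.*

**Proof.** Necessity is Theorem 3.2. For sufficiency we verify the hypotheses of Lemma 3.8.

Let $s\in\mathbb Z_+^S$ with $s(S)\le C$. For each irreducible $T$, put $b(T)=\max\{0,D(T)-s(T)\}$. Let $z$ attain $\tau(b)$. Let $\mathcal P$ be a packing that attains $\nu(b)$ and has $b>0$ on all its members, and let $Z$ be its union. Then $y=s+z$ is a cover, and by normality

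$$y(S)=s(S)+\sum_{T\in\mathcal P}\big(D(T)-s(T)\big)=\sum_{T\in\mathcal P}D(T)+s(S\setminus Z).$$

If $\mathcal P$ is complete, (N2) gives $y(S)\le D-1$. If it is incomplete, (N3) gives $y(S)\le D-C+s(S)\le D$. This proves hypothesis 2, and the case $s=0$ proves hypothesis 1.

We turn to the algorithm. For $Z\subseteq S$, let $\nu_Z$ be the largest weight of a packing whose members lie in $Z$. We claim that

$$\nu_Z=\min\{z(S):\ z\in\mathbb R^S_+,\ z(\delta_j(U))\ge D_U\text{ for all proper bundles }\delta_j(U)\subseteq Z\}.\tag{4}$$

By Lemma 3.7, a feasible $z$ satisfies $z(T)\ge D(T)$ for every proper subcut $T\subseteq Z$. So the minimum is at least $\nu_Z$. For the reverse inequality, apply normality with $b(T)=D(T)$ for the irreducible $T\subseteq Z$ and $b(T)=0$ for the others. This gives a feasible $z$ of total at most $\nu_Z$.

The linear program (4) has at most $t|V|$ bundle constraints. Conditions (N2) and (N3) together are equivalent to

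$$\nu_S\le D-1\qquad\text{and}\qquad\nu_{S\setminus\{e\}}\le D-C\ \text{ for all }e\in S.$$

If they hold, then by Lemma 3.7 any representation $S=\delta_j(U)$ consisting of two or more bundles has $\omega(U)\le D-1$. So (N1) need only be checked on the bundles equal to $S$. □

Theorem 4.9 of [4] is the case with no proper subcut. Indeed, if no failure disconnects a shore, each $H_j$ has at most two nodes and every subcut has the form $\delta_j(W)$. Condition 2 of [4] then says that none is proper, and (N1)–(N3) reduce to $\omega(W)<D$ and $D\ge C$.

### 3.4 Failures of bounded size

The uncrossing of minimum cuts in the next proof is classical; see [6].

**Theorem 3.10** *Let $\kappa\ge1$. Suppose that every failure has at most κ edges and that both shores are κ-edge-connected. Suppose also that κ is odd, or that $\mathcal F$ contains all sets of κ edges. Then (3) defines a facet of $P$ if and only if (N1), (N2) and (N3) hold, and this can be decided in polynomial time.*

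**Proof.** Property (★) can be tested in polynomial time. If it fails, then (N2) or (N3) fails, and (3) is not a facet. So we assume (★) and verify the hypotheses of Theorem 3.9.

Let $R=\delta(W)\setminus S$ and consider a scenario $j$. If $R\subseteq F_j$, then by (★) the graph $H_j$ has the two nodes $W$ and $\overline W$, and its bundle is $S$. If $R=\emptyset$, this covers all scenarios and we are done. So assume $R\neq\emptyset$.

If $R\not\subseteq F_j$ and both shores stay connected, then $H_j$ has one node. In the remaining case, suppose by symmetry that $G_j(W)$ has $p\ge2$ components. Each is left by at least κ edges of $G(W)$, all in $F_j$, so $p\kappa\le2|F_j|\le2\kappa$. Hence $p=2$, and $F_j$ is a cut of $G(W)$ with κ edges. All edges of $G(\overline W)$ and of $\delta(W)$ survive, so $H_j$ has at most two nodes. If it has two, one of them belongs to

$$\mathcal U_W=\{U\subset W:\ d(U)=\kappa,\ U\text{ contains no end of an edge of }R\},$$

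where $d(U)$ is the number of edges of $G(W)$ leaving $U$. The bundle is then the set $S_U$ of edges of $S$ with an end in $U$.

Thus every $H_j$ is a tree. Define $\mathcal U_{\overline W}$ in the same way. For each irreducible subcut $T$ we can choose $U\in\mathcal U_W\cup\mathcal U_{\overline W}$ with $T=S_U$ and $D(T)=D_U$. We show that the chosen sets in each shore form a laminar family.

Suppose that $U,U'\in\mathcal U_W$ are chosen sets that intersect and are not nested. As $R\ne\emptyset$, we have $U\cup U'\ne W$. The inequalities

$$d(U\cap U')+d(U\cup U')\le2\kappa,\qquad d(U\setminus U')+d(U'\setminus U)\le2\kappa$$

and the connectivity of $G(W)$ show that $U_1=U\cap U'$ and $U_2=U\setminus U'$ belong to $\mathcal U_W$. If $m$ edges join $U_1$ and $U_2$, then $\kappa=d(U)=2\kappa-2m$. So κ is even, and $\mathcal F$ contains all sets of κ edges.

In particular, the cuts of $U_1$ and $U_2$ in $G(W)$ are failures, so $S_{U_1}$ and $S_{U_2}$ are subcuts. They partition $S_U$, and their total weight is at least $D_{U_1}+D_{U_2}\ge D_U=D(S_U)$. This contradicts irreducibility.

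Each edge of $S$ has exactly one end in each shore, so the map $U\mapsto S_U$ preserves laminarity within a shore. The irreducible subcuts therefore form a union of two laminar families, which is normal. □

**Corollary 3.11** *Suppose that every failure has at most one edge. Then, for every $i$ and $W$, inequality (3) defines a facet of $P$ if and only if (N1), (N2) and (N3) hold. This can be decided in polynomial time.*

**Proof.** If a shore is disconnected, then (★) fails for $j=i$, and both statements are false by Lemma 3.3 and Theorem 3.2. Otherwise apply Theorem 3.10 with $\kappa=1$. □

For example, let $G$ be the complete graph on $\{p,u,q,v\}$ with all single-edge failures. Take $C=4$, $W=\{p,u\}$ and $F_i=\{pq\}$. The proper subcuts are $\{uq,uv\}$ and $\{pv,uv\}$. By Corollary 3.11, (3) defines a facet exactly when

$$\omega(W)\notin\mathbb Z\qquad\text{and}\qquad D\ge4+\max\{D_{\{u\}},D_{\{v\}}\}.$$

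Let one commodity of amount 1 go from $u$ to $p$, and a second one from $p$ to $q$. If the second has amount 3.5, all five necessary conditions of [4] hold, but (3) is not a facet. If it has amount 4.5, then (3) is a facet, although the sufficient conditions of [4] fail.

## 4 Complexity of recognizing facets

The connectivity in Theorem 3.10 cannot be lowered for any $\kappa\geq 2$ without losing polynomial-time recognition, unless P = NP.

**Theorem 4.1** *Fix the facility sizes, for instance 1 and 4. Deciding whether (3) defines a facet of $P$ is strongly NP-complete. For every fixed $\kappa\ge2$, this remains true when $\mathcal F$ consists of all sets of κ edges, both shores are $(\kappa-1)$-edge-connected, and all commodities have the same destination.*

The proof is given in the Appendix. It follows that, unless NP = coNP, no list of necessary conditions whose violation has a polynomially checkable certificate can be sufficient for all instances.

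The normality assumption of Theorem 3.9 is also best possible, in the following sense.

**Theorem 4.2** *Let $\mathcal H$ be a family of nonempty subsets of a finite set $Z$ that is not normal. There is an instance with $S=Z\cup\{e_0\}$, $e_0\notin Z$, in which every $H_j$ is a tree, the proper subcuts are the members of $\mathcal H$, conditions (N1)–(N3) hold, and (3) is not a facet.*

**Proof.** Choose $b$ with $\nu(b)<\tau(b)$. Let $G(W)$ be the complete graph on nodes $a$, $a'$, $u_e$ ($e\in Z$) and $v_T$ ($T\in\mathcal H$), and let $\overline W=\{q\}$. Add the edges $aq$, $e_0=a'q$ and $u_eq$ for $e\in Z$. We identify $u_eq$ with $e$.

The failures are $F_i=\{aq\}$ and, for each $T\in\mathcal H$, the set of edges of $G(W)$ leaving $U_T=\{v_T\}\cup\{u_e:e\in T\}$. Every $G_j$ is connected and every $H_j$ has two nodes. The bundle is $S$ in scenario $i$, and it is $T$ in the scenario of $T$.

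Send $b(T)$ units from $v_T$ to $a$ whenever $b(T)>0$, and send $\nu(b)+C-\frac12$ units from $q$ to $a$. Then $D=\nu(b)+C$, $D(T)=b(T)$, and (N1) holds. Every packing misses $e_0$ and has weight at most $D-C$, so (N2) and (N3) hold. However, every $y\in Y$ has $y_{e_0}\le D-\tau(b)<C$. So (A2) fails, and (3) is not a facet by Lemma 3.1. □

## 5 Concluding remarks

We have studied the rounded cut inequality when failures may disconnect its shores. Packings of subcuts give necessary conditions for it to define a facet. They give a complete, polynomially testable characterization under single-link failures, and under all κ-link failures when the shores are κ-edge-connected. With one unit less of connectivity and $\kappa\ge2$, the question is NP-complete.

Our results concern inequality (3) for the node-arc model with multiple facilities per link. It would be interesting to obtain similar characterizations for the other rounded cut inequalities of [4], and for the variant with at most one facility per link. Another question is how to turn a packing that violates (N2) or (N3) into a facet that can replace (3) in a Branch-and-Cut algorithm.

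## Appendix: Proof of Theorem 4.1

*Membership in NP.* Let $\xi$ be an integer facility vector on $S$ whose capacity vector $y$ belongs to $Y$. Its entries are at most $D$. Let $P_\xi$ be the polyhedron of all $(x,f)$ such that $x$ equals $\xi$ on $S$, $x$ is an arbitrary real vector outside $S$, and $f$ is a routing of $y$ in every scenario.

Every such $f$ is feasible with all sufficiently large integer values of $x$ outside $S$. So $P_\xi$ has the same affine hull as the tight solutions extending $\xi$. This affine hull can be computed in polynomial time by linear programming. Inequality (3) defines a facet if and only if some collection of at most $\dim P$ of these hulls spans an affine space of dimension $\dim P-1$. The corresponding vectors $\xi$ form a certificate.

*The construction.* We reduce from Vertex Cover [7]. Let $\Gamma=(N,M)$ be a graph without isolated nodes, and let $p\le|N|$ be a nonnegative integer. Write $g(u)$ for the degree of $u$ in $\Gamma$, and $\operatorname{vc}(\Gamma)$ for the least size of a vertex cover.

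Take two disjoint cliques $A$ and $B$, each on $|N|+\kappa+2$ new nodes. Put $W=A\cup N$ and $\overline W=B\cup M$. Add the following edges:

- from each $u\in N$, edges to $\kappa-1$ nodes of $A$;
- from each $h\in M$, edges to κ nodes of $B$;
- from each $u\in N$, a set $S_u$ of $2g(u)$ edges, going to the $g(u)$ elements of $M$ incident with $u$ and to $g(u)$ nodes of $B$;
- a matching of $\kappa+1$ edges between $A$ and $B$.

Let $\mathcal F$ consist of all sets of κ edges. Let $e_0$ be one matching edge, and let $F_i$ consist of the other κ. Then $S$ is the disjoint union of $\{e_0\}$ and the sets $S_u$. For $h\in M$, let $S_h$ be the set of the two edges of $S$ at $h$.

Both shores are $(\kappa-1)$-edge-connected. The subgraph on $A\cup B$ is $(\kappa+1)$-edge-connected, and every other node has $\kappa+1$ edge-disjoint paths to it. So every $G_j$ is connected.

All commodities end at one node of $A$. Each $u\in N$ sends $2g(u)-1$ units, each $h\in M$ sends 3 units, and one node of $B$ sends $|M|+p+C-\frac12$ units. Hence

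$$D=4|M|+p+C,\qquad\omega(W)=D-\tfrac12 .$$

For fixed κ and $C$, the size of the instance and all its numbers are polynomially bounded.

*The subcuts.* The graph $H_i$ has the two nodes $W$ and $\overline W$. In every other scenario $j$, some edge of $F_i$ survives, and $A\cup B$ lies in one component of $G_j\setminus S$. Then $e_0$ belongs to no subcut of that scenario. Hence $\hat\omega(S)=\omega(W)$, and (N1) holds.

The other components of such a scenario are single nodes. Separating a node of $M$ takes κ failed edges, and separating a node of $N$ takes $\kappa-1$. So if $H_j$ has more than one node, one of the following cases occurs.

- One node $h\in M$ is separated, with bundle $S_h$.
- One node $u\in N$ is separated, with bundle $S_u$ or $S_u\setminus\{e\}$ for some $e\in S_u$.
- We have $\kappa=2$, and two nodes $u,u'\in N$ are separated. They are not adjacent in $G$, and the bundles are $S_u$ and $S_{u'}$.

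Thus every $H_j$ is a tree. Each of the sets $S_h$ and $S_u\setminus\{e\}$ does occur as a bundle. By Lemma 3.7, the covers are exactly the vectors $z\in\mathbb Z_+^S$ with

$$z(S_h)\ge3\quad(h\in M),\qquad z(S_u\setminus\{e\})\ge2g(u)-1\quad(u\in N,\ e\in S_u).\tag{5}$$

*The least cover.* We claim that the minimum of $z(S\setminus\{e_0\})$ over all covers is $4|M|+\operatorname{vc}(\Gamma)$.

Let $z$ be a cover and put $m_u=\max_{e\in S_u}z_e$. By (5), $m_u\ge1$ and $z(S_u)\ge2g(u)-1+m_u$. Each $S_h$ contains an edge of value at least 2, so $X=\{u:m_u\ge2\}$ is a vertex cover of $\Gamma$. Summing over $u$ gives $z(S\setminus\{e_0\})\ge4|M|+|X|$.

Conversely, let $X$ be a vertex cover. For $u\notin X$, put 1 on every edge of $S_u$. For $u\in X$, put 2 on its edges to $M$, put 1 on one of its edges to $B$, and put 0 on the rest of $S_u$. Put 0 on $e_0$. This vector satisfies (5) and has total $4|M|+|X|$. The claim follows.

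*The equivalence.* If (3) defines a facet, then (A2) gives $y\in Y$ with $y_{e_0}\ge C$. This vector is a cover, and $y(S\setminus\{e_0\})\le D-C=4|M|+p$. Hence $\operatorname{vc}(\Gamma)\le p$.

If $\operatorname{vc}(\Gamma)\le p$, there is a cover $z$ with $z(S)\le D-C$. For every $s\in\mathbb Z_+^S$ with $s(S)\le C$, the vector $z+s$ is a cover of total at most $D$. By Lemma 3.8, inequality (3) defines a facet. □
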